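\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathrm{C}\mskip 0.4mu}
\newcommand{\I}{\mathrm{I}\mskip 0.4mu}
\newcommand{\HH}{\mathrm{H}\mskip 0.4mu}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Result}
\newtheorem*{bsg}{Balog--Szemer\'edi--Gowers Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Group Configurations of Strings\\ That Are Far from All Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We construct six strings that have, up to $O(\log n)$, the same joint complexities as the products $a,b,c,ab,bc,abc$ of random elements of a group of order $2^n$, although no group can be extracted from them. Their information distance from such products is $\Omega(n)$ in every group of order about $2^n$, and $\Omega(n/\log n)$ in every group whatsoever (the information that the multiplication table has about the strings is counted as a part of the distance). The proof gives a nearly polynomial bound in Green's theorem that rounded multiplication of rotations is not close to a group operation.
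\end{abstract}

\section{Introduction}

G\'acs and K\"orner \cite{gacs-korner} discovered that two objects may have large mutual information and yet no common part. Romashchenko \cite{clustering,triple} showed that additional constraints on the complexities can restore the missing object. A dense cluster with respect to the information distance of \cite{bennett} always has a core. Consequently, if the three conditional mutual informations of a triple of strings of complexity at most $n$ are bounded by $\eps$, then the triple consists of a common string and three conditionally independent remainders, with an error $O(\eps+\log n)$. This is a \emph{stability} theorem. For random variables with $\eps=0$ the structure is given by the classical double Markov lemma \cite[Problem~16.25]{csiszar-korner}, and the theorem says that an approximate solution of the same constraints has approximately the same structure.

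It is natural to ask whether other exact structure theorems survive in this way. The principal one concerns the \emph{group configuration}. If six random variables have exactly the joint entropies of $a,b,c,ab,bc,abc$, where $a,b,c$ are independent uniform elements of a finite group, then they are such products in some finite group (Mat\'u\v{s} \cite{matus94,matus99}). With transcendence degree in place of entropy, Hrushovski's group configuration theorem recovers an algebraic group (see \cite[Section~5.4]{pillay}; see \cite{khazaei} for a recent application to matroids). Its proof starts with canonical bases, which play the role of the cores of clusters. Since cores exist for strings, one may hope that groups can be extracted as well.

In this paper we prove that they cannot. There are strings that satisfy the constraints with logarithmic precision and are at linear distance from every group of the appropriate order. Moreover, our example behaves like that of G\'acs and K\"orner: not even a small part of it is a group. If a triple $u,v,uv$ in an arbitrary group can be obtained from the corresponding three strings with $d\ge\log n$ bits of advice, and the group has at most $d$ bits of information about the strings, then the complexity of $u$ given the group is $O(d\log d)$. For Shannon entropy we get random variables that violate the constraints by $O(1)$ and are at distance $\Omega(n)$ from every exact solution.

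The closest earlier work belongs to additive combinatorics. Gowers and Long \cite{gowers-long} proved that a Latin square with a positive proportion of associative triples approximately agrees, on a dense set, with the multiplication in a \emph{metric} group. They proposed rounded multiplication in a fine net of the rotation group $\SO$ as an example where the metric is indispensable. Green \cite{green} confirmed this: the fraction of this multiplication table that embeds in a group tends to zero. His proof relies on the structure theory of approximate groups \cite{bgt}, and we are not aware of an explicit rate in the literature. For a net with $2^n$ points, an error $O(\log n)$ in complexities corresponds to a fraction $n^{-O(1)}$, so the qualitative statement does not apply to strings.

We use the example of Gowers and Long and, like Green, begin with Tao's version of the Balog--Szemer\'edi--Gowers theorem. The rest of the argument is elementary. We bound the fraction by $2^{-\Omega(n/\log n)}$ for all groups and by $2^{-\Omega(n)}$ for groups of order about $2^n$. The argument also covers maps that are far from injective.

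\paragraph{Notation and standard properties of Kolmogorov complexity}
We write $\C(x)$ and $\C(x\cnd y)$ for plain complexity and use its basic properties, such as the chain rule, with logarithmic precision, see \cite{suv}. Logarithms are binary. The elements of a finite or countable group $G$ are assumed to be strings. When $G$ appears as a condition, it stands for an oracle that recognizes the elements of $G$ and multiplies them. We put $\I(G:x)=\C(x)-\C(x\cnd G)$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend at most on the universal machine; in particular, they do not depend on $G$.

For a rotation $a\in\SO$ we denote its angle by $|a|\in[0,\pi]$. Then $\angle(a,b)=|a^{-1}b|$ is a bi-invariant metric. Let $B(r)=\{a:|a|\le r\}$, and let $\lambda$ be the Haar probability measure, so that $\lambda(B(r))=\Theta(r^3)$ for $r\le\pi$. For a subset $A$ of a group, $A^k$ is the set of products of $k$ elements of $A$.

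\section{Group configurations with respect to the information distance}\label{s:conf}

We index six strings $\bar x=(x_{ij})_{0\le i<j\le3}$ by the edges of the complete graph on the vertices $0,1,2,3$. For a set of edges $F$, let $x_F$ be the corresponding tuple of strings, and let $\rk F$ be the number of edges in a spanning forest of $F$.

\begin{definition}
The tuple $\bar x$ is an \emph{$(n,\eps)$-group configuration} if $|\C(x_F)-n\rk F|\le\eps$ for every nonempty $F$.
\end{definition}

Thus, the three strings on a spanning tree are independent, and any two sides of a triangle determine the third one. The basic example comes from a group of order $2^n$ whose table has complexity $O(\log n)$. We take $h_0=1$ and jointly random elements $h_1,h_2,h_3$, and let $x_{ij}=h_i^{-1}h_j$. If we write $a,b,c$ for $x_{01},x_{12},x_{23}$, then the other three strings are $ab$, $bc$, and $abc$. We may also replace each string by a nearby one, which leads to the next definition.

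\begin{definition}\label{def:close}
The tuple $\bar x$ is \emph{$d$-close to a group $G$} if $\I(G:\bar x)\le d$ and there exist $h_0,\dots,h_3\in G$ such that for all $i<j$
\[
\C(h_i^{-1}h_j\cnd x_{ij},G)\le d \quad\text{and}\quad \C(x_{ij}\cnd h_i^{-1}h_j,G)\le d .
\]
\end{definition}

Some restriction on $G$ is necessary, since otherwise we could simply rename six elements of any large group. Our restriction is mild. It admits every group with a short description, and also groups of unlimited complexity that are independent of $\bar x$. The analogue of the theorem on clusters would say that every $(n,\eps)$-group configuration is $O(\eps+\log n)$-close to a group.

\begin{theorem*}[informal version]
There are group configurations such that no group law can be extracted from them, even in part, by a group that is independent of the strings.
\end{theorem*}

\begin{theorem}[\textbf{main result}, the formal version]\label{th:main}
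For every $n\ge4$ there exists an $(n,O(\log n))$-group configuration $\bar x$ with the following property. Let $G$ be a group, $u,v\in G$, and let $d\ge\log n$ be an upper bound for
\[
\C(u\cnd x_{01},G),\quad \C(v\cnd x_{12},G),\quad \C(uv\cnd x_{02},G),\quad \I(G:\bar x).
\]
Then
\begin{enumerate}
\item[\textup{(a)}] $\C(u\cnd G)=O(d\log d)$;
\item[\textup{(b)}] if $G$ is finite and $\C(u\cnd G)\ge\log\#G-d$, then $\log\#G=O(d)$.
\end{enumerate}
In particular, for large $n$, if $\bar x$ is $d$-close to a group, then $d=\Omega(n/\log n)$. If this group has at most $2^{n+d}$ elements, then $d=\Omega(n)$.
\end{theorem}

Part (b) is optimal up to a constant factor and part (a) up to the factor $\log d$, since we can always take for $u$ a random element of a cyclic group of order $2^{\Omega(d)}$ and let $v=1$.

The strings will be codes of rotations given with finite precision.

\begin{definition}
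Let $0<\kappa\le1$. A set $X\subset\SO$ is a \emph{$\kappa$-net} if its points are at distance at least $\kappa$ from each other and every rotation is within $2\kappa$ of $X$. A triple $(x,y,z)$ of points of $X$ is a \emph{product triple} if $\angle(xy,z)\le2\kappa$.
\end{definition}

A $\kappa$-net has $\Theta(\kappa^{-3})$ points, and a ball of radius $O(\kappa)$ contains $O(1)$ of them. Hence there are $\Theta((\#X)^2)$ product triples. The combinatorial content of Theorem~\ref{th:main} is as follows.

\begin{theorem}\label{th:comb}
Let $X$ be a $\kappa$-net, $G$ a group, $K\ge4$ and $N\ge1$. Let $f_1,f_2,f_3$ be partial maps from $X$ to $G$ such that
\[
f_1(x)f_2(y)=f_3(z)
\]
for at least $(\#X)^2/K$ product triples $(x,y,z)$, and assume that $f_1$ takes each value at most $\#X/N$ times. Then
\begin{enumerate}
\item[\textup{(a)}] $\log N=O(\log K\cdot\log\log K)$;
\item[\textup{(b)}] if $\#G\le KN$, then $\log N=O(\log K)$.
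\end{enumerate}
\end{theorem}

For injective $f_1$ we may take $N=\#X$. So there is an absolute constant $c>0$ such that, for large $N$, an embedding into a group respects at most a fraction $N^{-c/\log\log N}$ of the product triples, and at most a fraction $N^{-c}$ if the group has order at most $N^{1+c}$. This is the announced quantitative form of Green's theorem. We prove Theorem~\ref{th:comb} in the next section.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\kappa=2^{-n/3}$. Rotations with rational matrices are dense, so given $n$ we can compute a $\kappa$-net $X$ consisting of such rotations. We identify its $\Theta(2^n)$ points with their ordinal numbers. Put $g_0=1$ and choose $g_1,g_2,g_3\in X$ with $\C(g_1,g_2,g_3)\ge3n-O(1)$. Let
\begin{equation}\label{eq:def}
x_{ij}=\text{the point of $X$ nearest to }g_i^{-1}g_j
\end{equation}
(the first one in case of a tie). Then $x_{0j}=g_j$, and $(x_{01},x_{12},x_{02})$ is a product triple.

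If an edge joins the ends of a path, then its label is within $8\kappa$ of the product of the labels (or their inverses) along the path. So the labels of the path leave $O(1)$ possibilities for it. Therefore $x_F$ is specified by $n\rk F+O(1)$ bits, given $n$. Extending a spanning forest of $F$ to a spanning tree, we see that $n(3-\rk F)+O(1)$ further bits specify the whole tuple. Since $\C(\bar x)\ge3n-O(1)$, it follows that $\C(x_F)=n\rk F+O(\log n)$. The same reasoning with the oracle $G$ gives
\begin{equation}\label{eq:rel}
\C(x_F\cnd G)\ge n\rk F-O(d).
\end{equation}

Take three programs of length at most $d$ that, with the oracle $G$, transform $x_{01},x_{12},x_{02}$ into $u,v,uv$ respectively. They define partial maps $f_1,f_2,f_3$ from $X$ to $G$. Let $k=\lfloor\log\#f_1^{-1}(u)\rfloor$. The values of $f_1$ with at least $2^k$ preimages can be enumerated, and there are at most $\#X/2^k$ of them. Hence
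\[
\C(u\cnd G)\le n-k+O(d).
\]
Now enumerate the graph of $f_1$ and keep only the first $2^{k+1}$ preimages of each value. The restricted map $f_1'$ still sends $x_{01}$ to $u$. It takes each value at most $\#X/N$ times, where $N=\max\{1,\#X/2^{k+1}\}$, and
\[
\C(u\cnd G)\le\log N+O(d).
\]
The product triples with $f_1'(x)f_2(y)=f_3(z)$ can be enumerated given $G$ and $O(d)$ bits, and $(x_{01},x_{12},x_{02})$ is one of them. By \eqref{eq:rel}, their number is at least $(\#X)^2/K$ with $K=2^{O(d)}$. Theorem~\ref{th:comb}(a) now implies (a). Under the assumption of (b) we have $\#G\le2^{O(d)}N$. After increasing $K$ we can apply Theorem~\ref{th:comb}(b), which implies (b).

Finally, let $\bar x$ be $d$-close to $G$. We may assume that $d\ge\log n$. Put $u=h_0^{-1}h_1$ and $v=h_1^{-1}h_2$. From \eqref{eq:rel} we get $\C(u\cnd G)\ge n-O(d)$, so (a) gives $n=O(d\log d)$. If $\#G\le2^{n+d}$, then (b) applies with $O(d)$ in place of $d$ and gives $n=O(d)$.
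\end{proof}

\section{Rounded rotations and genuine groups}\label{s:proof}

In this section we prove Theorem~\ref{th:comb}. The idea is to look at the power maps $g\mapsto g^j$. In a genuine group they commute with conjugation \emph{exactly}, however large $j$ is, so $g^j$ has no more conjugates than $g$. For a small rotation the opposite is true: its $j$-th power has a conjugacy class of about $j^2$ times greater area. The difficulty is that the correspondence between $G$ and $\SO$ is reliable only for products of bounded length, while we need $j$ as large as a power of $K$. We shall see that, wherever the $j$-th power map can be observed, it looks like multiplication by a single real number $s_j$. These numbers are bounded, and we compare them with each other using only short products.

We begin with some geometry. Let $\exp\xi$ be the rotation by the angle $|\xi|$ about a vector $\xi\in\R^3$. The map $\exp$ is $1$-Lipschitz, and its inverse is Lipschitz near the identity. We have $b(\exp\xi)b^{-1}=\exp(b\xi)$, and $\exp\xi\cdot\exp\zeta=\exp(\xi+\zeta+O(|\xi||\zeta|))$ for short vectors. Also,
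\begin{equation}\label{eq:cap}
\angle\big(\exp(b\xi),\exp(b'\xi)\big)=\Theta(|b\xi-b'\xi|)\qquad\text{for }|\xi|\le\pi,\ \ b,b'\in B(1/2).
\end{equation}
Indeed, the standard unit quaternions of these two rotations have a nonnegative scalar product and are at distance $|b\xi-b'\xi|\sin(|\xi|/2)/|\xi|$.

\begin{lemma}[Three facts about rotations]\label{lem:rot}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] If $T=T^{-1}\subset\SO$ has measure $\alpha>0$, then $T^4\supset B(\alpha^2)$.
\item[\textup{(b)}] Let $T$ have measure $\alpha$, and let a measurable set $W$ contain $(bab^{-1})(b'ab'^{-1})$ for all $b,b'\in T$. Then $\lambda(W)=\Omega(\alpha^4|a|^3)$.
\item[\textup{(c)}] If $0<\eta\le1/2$ and $\xi,\omega\in\R^3$ satisfy $|\omega|\le\eta^2|\xi|/20$, then $\omega=b_1\xi-b_2\xi+b_3\xi-b_4\xi$ for some $b_1,\dots,b_4\in B(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two parts use the standard Fourier argument for quasirandom groups, cf.~\cite{quasirandom}. The group $\SO$ has one irreducible representation $\tau_\ell$ of each odd dimension $\ell$. The eigenvalues of $\tau_\ell(a)$ are $e^{ik|a|}$ with $|k|\le(\ell-1)/2$.

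(a) The matrices $T_\ell=\int_T\tau_\ell\,d\lambda$ are self-adjoint, and $\sum\ell\tr T_\ell^2=\alpha$. The fourfold convolution of the indicator of $T$ is the continuous function $\Phi(a)=\sum\ell\tr(T_\ell^4\tau_\ell(a)^*)$. We have $\Phi(1)\ge\alpha^4$ and
\[
|\Phi(a)-\Phi(1)|\le\sum_\ell\ell\cdot\frac{\ell|a|}2\,(\tr T_\ell^2)^2\le\frac{|a|\alpha^2}2 .
\]
So $\Phi$ is positive on $B(\alpha^2)$.

(b) Let $a\ne1$, and let $\nu$ be the uniform measure on the conjugacy class of $a$. Its Fourier coefficients are the scalars $\sin(\ell|a|/2)/(\ell\sin(|a|/2))$. Hence $\nu*\nu$ has a density whose squared $L^2$-norm is at most
\[
\sum_\ell\ell^2\min\{1,\pi/(\ell|a|)\}^4=O(|a|^{-3}).
\]
Since $(\nu*\nu)(W)\ge\alpha^2$, the Cauchy--Schwarz inequality gives the bound.

(c) We may assume that $|\xi|=1$. The set $B(\eta)\xi$ is a spherical cap of angular radius $\eta$. If a unit vector $e$ makes an angle at most $\eta/2$ with the plane $\xi^\perp$, then there is a unit vector $p\perp e$ within the angle $\eta/2$ of $\xi$. The points $p\cos t\pm e\sin t$ belong to the cap for $0\le t\le\eta/2$. So every vector of length at most $\eta/2$ in such a direction $e$ is a difference of two points of the cap. This applies to both $\omega+\zeta$ and $-\zeta$, where $\zeta\perp\xi$ is any vector of length $\eta/4$.
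\end{proof}

We also need the following result of Tao \cite[Section~5]{tao}. An \emph{$M$-approximate group} is a nonempty symmetric open precompact set $\Lambda$ such that $\Lambda^2$ is covered by at most $M$ left translates of $\Lambda$. Then $\Lambda^k$ is covered by at most $M^{k-1}$ translates.

\begin{bsg}
Let $\Gamma_1,\Gamma_2$ be nonempty open precompact subsets of a unimodular locally compact group with Haar measure $\mu$. Let $L\ge2$ and $\|1_{\Gamma_1}*1_{\Gamma_2}\|_2^2\ge(\mu(\Gamma_1)\mu(\Gamma_2))^{3/2}/L$. Then there exist an $L^{O(1)}$-approximate group $\Lambda_0$ and an element $t$ such that
\[
\mu(\Lambda_0)\le L^{O(1)}(\mu(\Gamma_1)\mu(\Gamma_2))^{1/2}\quad\text{and}\quad\mu(\Gamma_1\cap t\Lambda_0)\ge L^{-O(1)}\mu(\Gamma_1).
\]
\end{bsg}

\begin{proof}[Proof of Theorem~\ref{th:comb}]
We may assume that $G$ is generated by the values of the $f_i$. We work in $\SO\times G$, where $G$ is discrete and $\mu$ is the product of $\lambda$ and the counting measure.

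\paragraph{Passing to an approximate group.}
For $i=1,2$ let $\Gamma_i$ consist of the pairs $(a,f_i(x))$ with $\angle(a,x)<\kappa/2$. Let $\Gamma_3$ consist of the pairs $(a,f_3(z))$ with $\angle(a,z)<3\kappa$. The sets $\Gamma_1,\Gamma_2$ are graphs of partial functions on $\SO$, so their measures are at most $1$, and $\mu(\Gamma_3)=O(1)$. By assumption, the pairs in $\Gamma_1\times\Gamma_2$ whose product lies in $\Gamma_3$ have measure $\Omega(1/K)$. Hence $\mu(\Gamma_1)=\Omega(1/K)$, and $\|1_{\Gamma_1}*1_{\Gamma_2}\|_2^2=\Omega(K^{-2})$ by the Cauchy--Schwarz inequality.

We obtain a $K^{O(1)}$-approximate group $\Lambda_0$ with $\mu(\Lambda_0)\le K^{O(1)}$ and $\mu(\Gamma_1\cap t\Lambda_0)\ge K^{-O(1)}$. Since $\Gamma_1$ is a graph, the projection of $\Lambda_0$ to $\SO$ has measure at least $K^{-O(1)}$. Since each value is taken on a set of measure at most $1/N$, the projection of $\Lambda_0$ to $G$ has at least $NK^{-O(1)}$ elements.

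Let $\Lambda=\Lambda_0^4$, and let $A$ be its projection to $G$. This is a finite symmetric set containing $1$. By Lemma~\ref{lem:rot}(a), for a suitable $M=K^{O(1)}$, $M\ge4$, the following holds:
\begin{itemize}
\item $\Lambda$ is an $M$-approximate group containing the identity, and $\mu(\Lambda)\le M$;
\item for every $b\in B(1/M)$ there is an element $\hat b\in A$ with $(b,\hat b)\in\Lambda$;
\item $N\le M\,\#A$, and in case (b) also $\#G\le M\,\#A$.
\end{itemize}
It suffices to prove that $\#A\le M^{O(\log\log M)}$, and that $\#A\le M^{O(1)}$ in case (b). We fix the elements $\hat b$ and write $g^b$ for $\hat bg\hat b^{-1}$. Put $k_0=10^4$.

\paragraph{Coordinates on the group.}
Let $Z_k=\{a:(a,1)\in\Lambda^k\}$. The set $\Lambda^{k+1}$ contains $\#A$ disjoint translates of $Z_k\times\{1\}$, so $\lambda(Z_k)\le M^{k+1}/\#A$. If $a\in Z_k$ and $b,b'\in B(1/M)$, then $(bab^{-1})(b'ab'^{-1})\in Z_{2k+4}$. Lemma~\ref{lem:rot}(b) gives $|a|^3\le M^{O(k)}/\#A$. We apply this with $k=6k_0$. It follows that for $\delta=M^{c_0}(\#A)^{-1/3}$, with a suitable absolute constant $c_0$,
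\begin{equation}\label{eq:delta}
(a,g),(a',g)\in\Lambda^{3k_0}\quad\Longrightarrow\quad\angle(a,a')\le\delta .
\end{equation}
Put $R=\delta^{-1/4}$. Since $\#A=M^{3c_0}R^{12}$, our task is to bound $R$. We may therefore assume that $R\ge M^{c_1}$ for a large absolute constant $c_1$. None of the implied constants below depends on $c_1$.

For each $g\in A^{k_0}$ choose a vector $\psi(g)\in\R^3$ of length at most $\pi/\delta$ such that $(\exp(\delta\psi(g)),g)\in\Lambda^{k_0}$, and put $\|g\|=|\psi(g)|$. Since $(\delta R^2)^2=\delta$, it follows from \eqref{eq:delta} that for $\|g\|,\|h\|\le R^2$
\begin{equation}\label{eq:linear}
\begin{gathered}
\psi(gh)=\psi(g)+\psi(h)+O(1),\qquad \psi(g^{-1})=-\psi(g)+O(1),\\
\psi(g^b)=b\,\psi(g)+O(1),
\end{gathered}
\end{equation}
provided that the arguments of $\psi$ lie in $A^{k_0}$. The coordinates almost determine the element:
\begin{equation}\label{eq:fiber}
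\text{a unit ball contains $\psi(g)$ for at most $M^{O(1)}$ elements $g\in A^{k_0}$.}
\end{equation}
Indeed, let $Y$ be the set of these elements. Choose $\Omega((M\delta)^{-3})$ rotations $b\in B(1/M)$ at distance at least $4\delta$ from each other. By \eqref{eq:delta}, the corresponding sets $\hat bY$ are disjoint. They lie in $A^{k_0+1}$, so $\#Y\le M^{O(1)}\delta^3\#A=M^{O(1)}$.

We shall work with elements that correspond to small rotations. Let
\[
P_k=\{g\in G:\ (a,g)\in\Lambda^k\text{ for some }a\text{ with }|a|\le kR\delta\}.
\]
These sets are symmetric and contain $1$. We have $P_kP_l\subset P_{k+l}$, and $g^b\in P_{k+2}$ for $g\in P_k$. For $k\le k_0$ all elements of $P_k$ satisfy $\|g\|\le kR+1$, so $\#P_k\le M^{O(1)}R^3$. On the other hand, $P_1$ contains $\hat b$ for every $b\in B(R\delta)$. Hence $\#P_1=\Omega(R^3)$, and some $g\in P_1$ has $\|g\|\ge R/2$.

\paragraph{All powers at once.}
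Consider the group of sequences $q=(q_1,q_2,\dots)$ of elements of $G$ with termwise multiplication. The conjugation $q\mapsto q^b$ is also termwise. Put
\[
\gamma(g)=(g,g^2,g^3,\dots),\qquad Q_k=\{\gamma(g_1)\cdots\gamma(g_k):\ g_1,\dots,g_k\in P_k\}.
\]
The sets $Q_k$ are symmetric and increase with $k$. We have $Q_kQ_l\subset Q_{k+l}$. If $q\in Q_k$, then $q^b\in Q_{k+2}$ and $q_1\in P_{k^2}$. If $G$ were commutative, then $q_1$ would determine $q$. The next lemma says that this is nearly true in general.

\begin{lemma}[The first term almost determines the sequence]\label{lem:seq}
For $k\le51$ we have $\#Q_k\le M^{O(1)}R^3$. A unit ball contains $\psi(q_1)$ for at most $M^{O(1)}$ sequences $q\in Q_{50}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Let $g\in P_{51}$. For $h\in P_1$ we have $\psi(hgh^{-1})=\psi(g)+O(1)$, so by \eqref{eq:fiber} the conjugate $hgh^{-1}$ takes $M^{O(1)}$ values. Given three elements of $P_{51}$, we can thus find $R^3/M^{O(1)}$ elements $h\in P_1$ that conjugate all three in the same way. If $h_0$ is one of them, then all the quotients $h_0^{-1}h$ commute with the three elements. So any three elements of $P_{51}$ commute with at least $R^3/M^{O(1)}$ elements of $P_2$.

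Fix $g_1,\dots,g_k\in P_k$ and put $z_0=z_k=1$. Choose $z_1,\dots,z_{k-1}\in P_2$ one by one so that $z_i$ commutes with $z_{i-1}$, $g_i$, and $g_{i+1}$. Let $g_i'=z_{i-1}^{-1}g_iz_i\in P_{k+4}$. The three factors of $g_i'$ commute with each other, so $\gamma(g_i')=\gamma(z_{i-1})^{-1}\gamma(g_i)\gamma(z_i)$ and
\[
\gamma(g_1')\cdots\gamma(g_k')=\gamma(g_1)\cdots\gamma(g_k).
\]
Different choices of the $z_i$ give different tuples $(g_i')$. Each element of $Q_k$ is therefore represented by at least $(R^3/M^{O(1)})^{k-1}$ of the $(\#P_{k+4})^k$ possible tuples. This proves the first bound.

If several sequences $q\in Q_{50}$ have the same first term, then their products $q\gamma(h)$ with $h\in P_1$ are distinct elements of $Q_{51}$. So there are at most $M^{O(1)}$ such sequences. It remains to use \eqref{eq:fiber}.
\end{proof}

The $j$-th term of a sequence has coordinates only if it happens to be a short product of elements of $A$. Accordingly, we put
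\[
E_k(j)=\{q\in Q_k:\ q_j\in A^{k^2}\}.
\]
These sets are symmetric, $E_k(j)E_l(j)\subset E_{k+l}(j)$, and $q^b\in E_{k+2}(j)$ for $q\in E_k(j)$. It is essential that the bounds in the next two lemmas do not depend on $j$.

\begin{lemma}[Counting conjugates]\label{lem:lip}
If $q\in E_{48}(j)$, then $\|q_j\|\le M^{O(1)}(1+\|q_1\|)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We count the sequences $q^b\in Q_{50}$ for $b\in B(1/M)$. The coordinates of their first terms are within $O(1)$ of a sphere of radius $\|q_1\|$. By Lemma~\ref{lem:seq}, there are at most $M^{O(1)}(1+\|q_1\|)^2$ such sequences.

On the other hand, the vectors $b\psi(q_j)$ fill a spherical cap of area $\Theta(\|q_j\|^2/M^2)$. By \eqref{eq:cap}, we can choose $\Omega(\|q_j\|^2/M^2)$ values of $b$ for which the rotations $\exp(\delta\, b\psi(q_j))$ are at distance more than $\delta$ from each other. The pair $(\exp(\delta\, b\psi(q_j)),q_j^b)$ belongs to $\Lambda^{k_0+2}$, so by \eqref{eq:delta} the corresponding elements $q_j^b$ are distinct. Comparing the two counts, we get the lemma.
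\end{proof}

In particular, $\|q_j\|\le M^{O(1)}R$, which is much less than $R^2$. So \eqref{eq:linear} applies to the $j$-th terms as well as to the first ones.

For $q\in Q_4$ and a vector $\omega$ with $|\omega|\le\|q_1\|/(20M^2)$, take the rotations $b_1,\dots,b_4$ given by Lemma~\ref{lem:rot}(c) for $\xi=\psi(q_1)$ and $\eta=1/M$. Define
\[
q[\omega]=q^{b_1}(q^{b_2})^{-1}q^{b_3}(q^{b_4})^{-1}\in Q_{24}.
\]
By \eqref{eq:linear}, $\psi(q[\omega]_1)=\omega+O(1)$.

\begin{lemma}[Every power map has a slope]\label{lem:slope}
There exist $D=M^{O(1)}$ and real numbers $s_1,s_2,\dots$ with $|s_j|\le D$ such that
\[
|\psi(q_j)-s_j\psi(q_1)|\le\|q_1\|/10
\]
for all $j$ and all $q\in E_4(j)$ with $\|q_1\|\ge D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $q\in E_4(j)$, $\xi=\psi(q_1)$, $\zeta=\psi(q_j)$, and $|\xi|\ge D\ge1$. Let $s(q)\xi$ be the orthogonal projection of $\zeta$ to the line of $\xi$. By Lemma~\ref{lem:lip}, $|s(q)|\le M^{O(1)}$.

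Let $b$ be the rotation by the angle $1/M$ about $\xi$. The first and the $j$-th terms of $q^{-1}q^b\in E_{10}(j)$ have coordinates $O(1)$ and $b\zeta-\zeta+O(1)$. Lemma~\ref{lem:lip} gives $|b\zeta-\zeta|\le M^{O(1)}$, whence
\begin{equation}\label{eq:parallel}
|\zeta-s(q)\xi|\le M^{O(1)}.
\end{equation}
It follows that $\psi(q[\omega]_j)=b_1\zeta-b_2\zeta+b_3\zeta-b_4\zeta+O(1)$ is within $M^{O(1)}$ of $s(q)\omega$.

Let $q'$ be another sequence in $E_4(j)$ with $\|q_1'\|\ge D$, and take any $\omega$ of length $D/(20M^2)$. The first term of $q[\omega]^{-1}q'[\omega]\in E_{48}(j)$ has coordinates $O(1)$. The coordinates of its $j$-th term are within $M^{O(1)}$ of $(s(q')-s(q))\omega$. Applying Lemma~\ref{lem:lip} again, we get
\begin{equation}\label{eq:same}
|s(q')-s(q)|\le M^{O(1)}/D .
\end{equation}
The exponents in these estimates do not depend on $D$. Let $s_j=s(q')$ for one fixed $q'$, or $s_j=0$ if there is none. If $D$ is a large enough power of $M$, then \eqref{eq:parallel} and \eqref{eq:same} imply the lemma.
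\end{proof}

The lemma remains true when $D$ is increased. We finish the proof by showing that the slopes would have to exceed $D$ if $R$ were too large.

\paragraph{Small groups: the slopes add.}
Assume that $\#G\le M\,\#A$, and fix $j\ge1$. By averaging, some left translate of $A$ contains $g^j$ for at least a fraction $1/M$ of all $g\in P_1$. By \eqref{eq:fiber}, two of these elements $g,h$ satisfy $\|g^{-1}h\|\ge R/M^{O(1)}\ge D$. For $q=\gamma(g)^{-1}\gamma(h)\in Q_2$ we have
\[
q_1=g^{-1}h,\qquad q_j=g^{-j}h^j\in A^2,\qquad q_{j+1}=g^{-1}q_jh\in A^4 .
\]
Thus $q\in E_4(j)\cap E_4(j+1)$, and $\psi(q_{j+1})=\psi(q_j)+\psi(q_1)+O(1)$ by \eqref{eq:linear}. Lemma~\ref{lem:slope} gives
\[
|s_{j+1}-s_j-1|\le2/10+O(1/D)\le1/2 .
\]
This holds for every $j$, which contradicts the bound $|s_j|\le D$. So our assumption $R\ge M^{c_1}$ is false, and (b) is proven.

\paragraph{Arbitrary groups: the slopes multiply.}
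In a large group the powers $g^j$ may scatter, and the averaging is no longer available. Instead we pass from the exponent $m$ to $m^2$, at a cost that does not depend on $m$. Let $\sigma_mq=(q_m,q_{2m},q_{3m},\dots)$. This map is an endomorphism of the group of sequences. It commutes with the conjugations $q\mapsto q^b$, and $\sigma_m\sigma_m=\sigma_{m^2}$. If both $q$ and $\sigma_mq$ belong to $Q_k$, then $q\in E_k(m)$.

\begin{claim}
If $D=M^{O(1)}$ is large enough, then the following holds for every $m$. If $q,\sigma_mq\in Q_4$ and $\|q_1\|=r\ge D$, then there exists $q'$ such that $q',\sigma_mq',\sigma_{m^2}q'\in Q_4$ and $\|q_1'\|\ge r/D$.
\end{claim}

\begin{proof}
We first use Ruzsa's covering argument. Choose a maximal family of disjoint sets $yQ_1$ with $y\in Q_{24}$. It has at most $\#Q_{25}/\#P_1\le M^{O(1)}$ members, and the corresponding sets $yQ_2$ cover $Q_{24}$. So we can split $Q_{24}$ into $M^{O(1)}$ \emph{cells} such that $z^{-1}z'\in Q_4$ whenever $z$ and $z'$ are in the same cell.

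Let $S$ be the set of all sequences $q[\omega]$ with $|\omega|\le r/(20M^2)$. Then $\#S\ge r^3/M^{O(1)}$, and both $S$ and $\sigma_mS$ are contained in $Q_{24}$. For $y\in S$ we have $\|y_1\|\le r$, and $\|y_m\|\le M^{O(1)}r$ by Lemma~\ref{lem:lip}.

Label each pair $(y,z)\in S\times S$ by the sequence $(\sigma_my)z^{-1}\in Q_{48}$ and by the cells of $y$, $z$, and $\sigma_mz$. The first term of $(\sigma_my)z^{-1}$ has norm at most $M^{O(1)}r$, so by Lemma~\ref{lem:seq} there are at most $M^{O(1)}r^3$ labels. Hence some label is shared by $r^3/M^{O(1)}$ pairs. These pairs have distinct components $y$, since the label and $y$ determine $z$. By Lemma~\ref{lem:seq} again, two of them, $(y,z)$ and $(y',z')$, satisfy $|\psi(y_1')-\psi(y_1)|\ge r/M^{O(1)}$.

Put $q'=y^{-1}y'$. For large enough $D$ we get $\|q_1'\|\ge r/D$. The equality $(\sigma_my)z^{-1}=(\sigma_my')z'^{-1}$ gives
\[
\sigma_mq'=z^{-1}z',\qquad\sigma_{m^2}q'=(\sigma_mz)^{-1}(\sigma_mz').
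\]
As the cells agree, all three sequences belong to $Q_4$.
\end{proof}

Suppose that in the Claim we have $r\ge D^2$ and $|s_m|\ge1.8$. Lemma~\ref{lem:slope} for $q'\in E_4(m)$ gives $\|q_m'\|\ge(|s_m|-0.1)\|q_1'\|\ge D$. So the lemma also applies to $\sigma_mq'\in E_4(m)$, and $\|q'_{m^2}\|\ge(|s_m|-0.1)^2\|q_1'\|$. Applying it once more, to $q'\in E_4(m^2)$, we obtain
\begin{equation}\label{eq:square}
|s_{m^2}|\ge(|s_m|-0.1)^2-0.1\ge|s_m|^{3/2}.
\end{equation}

We start with $m=2$ and $q=\gamma(g)$, where $g\in P_1$ and $\|g\|\ge R/2$. Here $\sigma_2q=\gamma(g)\gamma(g)\in Q_2$ and $\psi(q_2)=2\psi(q_1)+O(1)$, so $s_2\ge1.8$. Choose $i=O(\log\log M)$ such that $1.8^{(3/2)^i}>D$. If $R\ge2D^{i+1}$, then we can apply the Claim $i$ times, always with $r\ge D^2$, replacing $(q,m)$ by $(q',m^2)$ each time. By \eqref{eq:square} we reach a slope whose absolute value exceeds $D$, which is impossible. Hence $R<2D^{i+1}=M^{O(\log\log M)}$, and (a) is proven.
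\end{proof}

\section{Group configurations and Shannon entropy}

Now we turn to random variables with finitely many values. The exact theorem mentioned in the introduction reads as follows \cite{matus94,matus99}. If six variables $y_{ij}$ satisfy $\HH(y_F)=\theta\rk F$ for all $F$ and some $\theta>0$, then, after renaming their values, $y_{ij}=h_i^{-1}h_j$ for independent uniform elements $h_0,\dots,h_3$ of a group of order $2^\theta$. We call such a tuple an \emph{exact solution}. The next theorem shows that a bounded error in the hypothesis can produce a linear error in the conclusion.

\begin{theorem}\label{th:shannon}
For every $n$ there exist random variables $x_{ij}$ with $\HH(x_F)=n\rk F+O(1)$ for all $F$ and with the following property. If $u,v$ are random elements of a finite group $G$, jointly distributed with $\bar x$, and $u$ is uniform, then
\[
\log\#G=O\big(1+\HH(u\cnd x_{01})+\HH(v\cnd x_{12})+\HH(uv\cnd x_{02})\big).
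\]
In particular, for large $n$, every exact solution $\bar y$ jointly distributed with $\bar x$ satisfies
\[
\sum_{i<j}\big(\HH(x_{ij}\cnd y_{ij})+\HH(y_{ij}\cnd x_{ij})\big)=\Omega(n).
\]
\end{theorem}

\begin{proof}
Define $\bar x$ by \eqref{eq:def}, where now $g_1,g_2,g_3$ are independent and uniform on $X$. The counting argument that follows \eqref{eq:def} gives the required entropies.

Let $d=1+\HH(u\cnd x_{01})+\HH(v\cnd x_{12})+\HH(uv\cnd x_{02})$. For each value of $x_{01}$, list the values of $u$ that have conditional probability at least $2^{-2d}$. Do the same for $v$ given $x_{12}$ and for $uv$ given $x_{02}$. Every list has at most $2^{2d}$ entries. By Markov's inequality, with probability at least $1/2$ all three elements $u,v,uv$ appear in their lists. Fixing the most probable triple of positions, we obtain partial maps $f_1,f_2,f_3$ such that
\[
u=f_1(x_{01}),\qquad v=f_2(x_{12}),\qquad uv=f_3(x_{02})
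\]
with probability at least $1/K$, where $K=2^{6d+1}$.

Each value of $(x_{01},x_{12},x_{02})$ is a product triple and has probability at most $(\#X)^{-2}$. So $f_1(x)f_2(y)=f_3(z)$ for at least $(\#X)^2/K$ product triples. For every $g\in G$ we have
\[
1/\#G=\Pr[u=g]\ge2^{-2d}\,\#f_1^{-1}(g)/\#X .
\]
Thus Theorem~\ref{th:comb}(b) applies with $N=\max\{1,2^{-2d}\#G\}$ and gives $\log\#G=O(d)$.

For an exact solution take $u=y_{01}$ and $v=y_{12}$, and note that $n-O(1)\le\HH(x_{01})\le\log\#G+\HH(x_{01}\cnd y_{01})$.
\end{proof}

\section{Discussion}

The theorem on clusters turns an approximate equivalence relation into an exact one by choosing representatives, and the choice can be rather arbitrary. For a group, the representatives must also respect multiplication. Theorem~\ref{th:main} shows that this can be impossible even when the constraints hold with logarithmic precision. More constraints of the same kind do not help: formula \eqref{eq:def} works for any fixed number of rotations $g_i$ and gives the profile of the corresponding complete graph.

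The proof ends with the fact that the integers are unbounded in $\R$. Some special property of the reals has to be used, since rounding in the compact group $\mathrm{SL}_2(\mathbb{Z}_p)$ produces the genuine groups $\mathrm{SL}_2(\mathbb{Z}/p^k\mathbb{Z})$. Noncommutativity is also needed, since a rounded circle is a cyclic group.

We leave two questions open. First, we do not know whether the factor $\log d$ in Theorem~\ref{th:main}(a) can be removed. It comes from the number of applications of the Claim, and we have not excluded that our strings are $o(n)$-close to a group of order much larger than $2^n$. Second, our example says nothing about configurations that force commutativity. If seven strings have, with logarithmic precision, the complexity profile of the nonempty bitwise sums of three independent random $n$-bit strings, must they be close to such sums?

\end{document}
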